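# Learned features and optimal lower bounds for divergence functionals

Claude

*Autonomous unpublished manuscript*

***Abstract*— Variational estimators of an f-divergence are accurate when the likelihood ratio lies in a given class, and remain lower bounds when it does not. We study the best accuracy compatible with these two properties, for an arbitrary convex class of bounded ratios. We show that it is governed by a relaxation of likelihood ratio estimation: learning a linear space of features that nearly contains the ratio. For a known reference distribution, this determines the optimal rate for the χ² divergence up to logarithmic factors. It also gives a necessary and sufficient condition for nearly root-n rates, which is the same for the Kullback-Leibler divergence and for all other analytic divergences.**

## I. Introduction

Let $\mathbb P$ and $\mathbb Q$ be distributions with likelihood ratio $g=d\mathbb P/d\mathbb Q$, and let $D_f(g)=\int f(g)\,d\mathbb Q$ be an f-divergence. Nguyen, Wainwright and Jordan [1], [2] estimate $D_f$ by maximizing an empirical variational objective over a class $\mathcal G$ of candidate ratios, usually convex. The maximizer estimates $g$. Under an entropy condition of Donsker type, the maximum estimates the Kullback-Leibler (KL) divergence at rate $n^{-1/2}$.

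This estimator has a second property, noted in [1]. If $g\notin\mathcal G$, it still estimates a lower bound on the divergence. A wrong model may hide a difference between the distributions, but cannot create one. This property underlies the use of variational bounds for mutual information [3], [4].

Two questions arise. What is the best rate for a general class, among all procedures with both properties? And how much of the likelihood ratio must be learned to attain it?

We answer both in terms of the quantity

$$\Delta_n(\mathcal G)=\inf_{\hat V}\ \sup_{g\in\mathcal G}\ \mathbb E_g\Big[\operatorname{dist}^2(g,\hat V)+\frac{\sqrt{\dim \hat V}}{n}\Big].\tag{1}$$

Here $\hat V$ is a finite-dimensional subspace of $L_2(\mathbb Q)$, chosen from $n$ observations. A one-dimensional $\hat V$ amounts to an estimate of $g$, and a deterministic $\hat V$ amounts to a fixed basis.

For every convex class of bounded ratios, the optimal error for the χ² divergence is $n^{-1/2}+\Delta_n(\mathcal G)$, up to logarithmic factors in the error and the sample size (Theorem 8). No other analytic divergence admits a better rate. Uniformly in $\mathbb Q$, the KL divergence admits a nearly root-n rate if and only if one can learn about $n$ features that approximate $g$ to within about $n^{-1/4}$ (Theorem 9).

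As an example, let $g$ be a mixture of $\alpha$-smooth functions of $p$-dimensional projections of $x\in\mathbb R^d$. The Donsker condition requires $\alpha>p/2$, and a fixed basis requires $\alpha\ge d/4$. We show that the true threshold is $\alpha=p/4$.

The main work is the converse, which must produce indistinguishable hypotheses inside a class with no given coordinates. We first show that logarithmically more data split any prior into pieces that, after smoothing, satisfy a Poincaré inequality. For such pieces, moments of logarithmic order determine the law of the data, whatever the dimension. Convexity then lets us change the covariance of a piece while keeping its higher cumulants fixed.

Optimal rates for integral functionals are classical for smoothness classes [5], [6], [7]. In the Gaussian sequence model they are known for quadratically convex sets [8] and for $\ell_p$ and Besov bodies [9], [10], where data-driven selection of coordinates already appears. Jia and Polyanskiy [11] bound estimation complexity by testing complexity for orthosymmetric convex sets. These lower bounds all use a distinguished basis. We know of no earlier matching bounds for general convex classes.

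In the two-sample problem, [12] and [13] assume that both densities are smooth. Holzmann and Meister [14] assume only a Hölder ratio, and obtain the root-n rate for $\alpha>d/2$. Our lower bounds hold a fortiori when $\mathbb Q$ is only sampled, but our upper bounds take $\mathbb Q$ to be known.

Section II formulates the problem and gives the estimator. Section III proves the converse and the root-n characterization. Section IV treats ordinary minimax risk and states what remains open.

## II. Problem formulation

### A. Lower confidence bounds

Fix a probability measure $\mathbb Q$ on a space $\mathcal X$, and constants $0<K_1\le 1\le K_2$. Norms and distances are those of $L_2(\mathbb Q)$. We observe $X_1,\dots,X_n$ i.i.d. from $\mathbb P=g\mathbb Q$, and procedures may be randomized. We assume throughout:

(i) $\mathcal G$ is a convex, totally bounded set of $\mathbb Q$-densities with values in $[K_1,K_2]$;

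(ii) $f$ is real-analytic on $(0,\infty)$, with $f''>0$ and $f(1)=0$.

Condition (ii) covers the KL, Hellinger, χ² and Jensen-Shannon divergences. Constants $c,C$ depend only on $K_1,K_2,f$ unless stated otherwise, and $\tilde O$ hides powers of $\log n$.

Let $\mathcal U$ be the set of all densities with values in $[K_1/2,2K_2]$. A statistic $\hat D$ is a *lower confidence bound with shortfall* $\epsilon$ if

$$\sup_{g\in\mathcal U}\Pr\nolimits_g\big(\hat D>D_f(g)\big)\le 0.1,\qquad \sup_{g\in\mathcal G}\Pr\nolimits_g\big(\hat D<D_f(g)-\epsilon\big)\le 0.1.\tag{2}$$

Let $\mathcal E_n(f,\mathcal G)$ be the infimum of the attainable shortfalls. The estimator of [1], less a bound on its estimation error, is a statistic of this kind.

### B. An estimator based on learned features

Let $\Pi_V$ denote both the orthogonal projection onto $V$ and its kernel. The χ² divergence is $\|g\|^2-1$. Its variational lower bound over $V$ is

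$$\sup_{v\in V}\ 2\!\int v\,d\mathbb P-\int v^2d\mathbb Q-1=\|\Pi_Vg\|^2-1,$$

which falls short by exactly $\operatorname{dist}^2(g,V)$. We estimate it by the classical U-statistic [5], [7].

**Lemma 1.** *For $n\ge2$, we have $\mathcal E_{2n}(\chi^2,\mathcal G)\le C(\Delta_n(\mathcal G)+n^{-1/2})$.*

*Proof:* Use half of the sample to choose $\hat V$, nearly optimally for (1). On the other half, compute

$$\frac1{n(n-1)}\sum_{i\ne j}\Pi_{\hat V}(X_i,X_j)-1.$$

Given $\hat V$, and for every $g\in\mathcal U$, this has mean $\|\Pi_{\hat V}g\|^2-1$ and variance at most $C(1/n+\dim\hat V/n^2)$. Subtract a large multiple of the square root of this bound. Chebyshev's inequality gives the first condition in (2). Together with Markov's inequality for the loss in (1), it gives the second. ∎

## III. Optimal convergence rates

### A. Set-up and comparison with white noise

Through Proposition 7, we take $\mathcal X$ finite and $\mathbb Q$ of full support. No bound will depend on $|\mathcal X|$. Let $Z$ be standard Gaussian in the Euclidean space $L_2(\mathbb Q)$, and write $Y_m=g+Z/\sqrt m$.

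We use the Hermite expansion in the following form. If $F(x)=\mathbb E\,u(x+\sigma Z)$, then

$$\mathbb E\,u(x+\sigma Z)^2=\sum_{l\ge0}\frac{\sigma^{2l}}{l!}\|\nabla^lF(x)\|^2,\tag{3}$$

with Hilbert-Schmidt norms on tensors. Every polynomial $F$ arises in this way from a polynomial $u$ of the same degree.

**Lemma 2.** *(i) Let $\psi$ be a statistic of $n$ observations, and let $m\ge2n/K_1$. There is a polynomial $\psi'(Y_m)$ that, for every $g\in\mathcal U$, has the same mean as $\psi$ and variance at most $2n(K_1m)^{-1}\operatorname{Var}\psi$.*

*(ii) To each polynomial $\psi(Y_m)$ one can associate, linearly, a statistic of a Poisson sample of mean size $K_2m$ that has the same mean and no larger variance for every $g\in\mathcal G$.*

*Proof:* (i) We may take $\psi$ symmetric and nonrandomized. Its mean $F(g)$ is a polynomial on the hyperplane $\int g\,d\mathbb Q=1$. Extend $F$ to be invariant under addition of constants.

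Let $\psi_l$ be the Hoeffding projections of $\psi$ under $\mathbb P$, so that $\operatorname{Var}\psi=\sum_{l\ge1}\binom nl\|\psi_l\|^2_{L_2(\mathbb P^l)}$. On directions of $\mathbb Q$-mean zero, $\nabla^lF(g)$ is represented by $n!\,\psi_l/(n-l)!$. Since $g\ge K_1/2$,

$$\frac{\|\nabla^lF(g)\|^2}{l!\,m^l}\le\Big(\frac{2n}{K_1m}\Big)^l\binom nl\|\psi_l\|^2_{L_2(\mathbb P^l)}.$$

Sum over $l\ge1$ and apply (3).

(ii) Let $F$ be the mean of $\psi$, and estimate $F$ without bias by factorial moments of the Poisson counts. In the coordinates $\sqrt{\mathbb Q(x)}\,g(x)$, the Charlier expansion gives the variance

$$\sum_{\kappa\ne0}\frac{(\partial^\kappa F)^2}{\kappa!}\prod_x\Big(\frac{g(x)}{K_2m}\Big)^{\kappa_x}.$$

Compare this term by term with (3). ∎

Fix $\lambda>0$. For a prior $\pi$ whose second moment operator has eigenvalues $\ell_i$, define

$$\Lambda(\pi)=\min_V\big\{\mathbb E_\pi\operatorname{dist}^2(g,V)+\lambda\dim V\big\}=\sum_i\min(\lambda,\ell_i).$$

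This function is concave, and is $K_2$-Lipschitz in total variation. We write $\pi_T$ for the posterior given a variable $T$.

**Lemma 3.** *Suppose that $\mathbb E\Lambda(\pi_{Y_m})\le b$ for every finitely supported prior on $\mathcal G$. Then for $N\ge2K_2m$,*

$$\Delta_N(\mathcal G)\le2b+(4\lambda N^2)^{-1}+K_2e^{-m/3}.$$

*Proof:* Consider choosing a linear operator $A$ under the loss $\|g-Ag\|^2+\lambda\|A\|_{HS}^2$. Without data, the Bayes risk is $\sum_i\lambda\ell_i/(\lambda+\ell_i)$, which lies between $\Lambda/2$ and $\Lambda$. Hence the Bayes risk given $Y_m$ is at most $b$. It is approached by rules that are polynomial in $Y_m$.

The loss is a sum of squares of affine functions of $A$, so Lemma 2(ii) gives Poisson rules that are at least as good. The Poisson posterior therefore satisfies $\mathbb E\Lambda\le2b$.

Apply the minimax theorem on increasingly fine finite nets of $\mathcal G$. The Poisson minimax risk for the loss $\operatorname{dist}^2(g,V)+\lambda\dim V$ is then at most $2b$. Output $\{0\}$ if the Poisson sample size exceeds $N$, and use $\sqrt r/N\le\lambda r+(4\lambda N^2)^{-1}$. ∎

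### B. Decomposition of a prior

Call a finitely supported prior *$s$-diffuse* if every square-integrable $u=u(Y_s)$ satisfies

$$\operatorname{Var}\mathbb E[u\mid g]\le\mathbb E\operatorname{Var}(u\mid g).\tag{4}$$

The Gaussian Poincaré inequality then gives $\operatorname{Var}u\le(2/s)\,\mathbb E\|\nabla u\|^2$. That is, $Y_s$ has Poincaré constant at most $2/s$.

The next lemma decomposes any prior into diffuse pieces, essentially by observing data. Eldan [15] gave related decompositions that control covariances. The link between information contraction and maximal correlation is standard [16]; see [17] for connections with functional inequalities.

**Lemma 4.** *Let $\pi$ be a finitely supported prior on $\mathcal G$, let $s>0$, and let $R\ge2$ be an integer. There are finite-valued variables $U,U^*$ such that:*

*(i) $U$ is a randomized function of $Y_{8sR^3}$;*

*(ii) $I(U^*;g\mid U)\le8K_2Rs\,2^{-R}$;*

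*(iii) $\pi_{U,U^*}$ is always $s$-diffuse.*

*Proof:* For $0\le j\le R$, put $\sigma_j^2=(1+j/R)/(2s)$ and $\kappa_j=(1+j/R)/4$. For a finite-valued variable $T$, with $Z$ independent of $(T,g)$, define

$$\gamma_j(T)=I(T;g+\sigma_jZ)-\kappa_jI(T;g),\qquad\Gamma_j(\pi)=\sup_T\gamma_j(T).$$

Then $\Gamma_j\ge0$ and $\Gamma_0\le I(g;g+\sigma_0Z)\le K_2s$. By data processing,

$$\gamma_{j+1}(T)\le\gamma_j(T)-I(T;g)/(4R).\tag{5}$$

We can write $\gamma_j(T)=\Phi_j(\pi)-\mathbb E\Phi_j(\pi_T)$, where $\Phi_j(\pi)=I(g;g+\sigma_jZ)-\kappa_jH(\pi)$ is continuous on the simplex. Thus $\Gamma_j$ equals $\Phi_j$ minus its convex envelope. In particular the supremum is attained, and

$$\gamma_j(T)+\mathbb E\Gamma_j(\pi_T)\le\Gamma_j(\pi).\tag{6}$$

*One round.* Let $\sigma^2=1/(8sR^2)$ and $Y=g+\sigma Z$. We claim that some randomized function $T'$ of $Y$ satisfies

$$\gamma_j(T')\ge\Gamma_{j+1}(\pi).\tag{7}$$

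Let $T$ attain $\Gamma_{j+1}(\pi)$, and write $I_0=I(T;g)$. Draw $T'$ independently from the conditional law of $T$ given $Y$. Then $(T',Y)$ has the law of $(T,Y)$, and

$$I(T';g)+I(T';Y\mid g)=I(T';Y)\le I_0.\tag{8}$$

Let $Y'=g+\sigma Z'$ use fresh noise. Talagrand's inequality [18] states that $W_2^2(\mu,\mu_0)\le2\sigma^2\mathrm{KL}(\mu\|\mu_0)$ when $\mu_0=N(g,\sigma^2I)$. Apply it given $(T',g)$, and average using (8), to get

$$\mathbb E\,W_2^2\big(\mathcal L(Y\mid T'),\mathcal L(Y'\mid T')\big)\le2\sigma^2I_0.\tag{9}$$

We also use the shifted composition inequality [19]. With $N_\tau=N(0,\tau I)$, it reads

$$\mathrm{KL}(\mu*N_\tau\,\|\,\mu_0*N_\tau)\le\mathrm{KL}(\mu'\|\mu_0)+W_2^2(\mu,\mu')/(2\tau).$$

To verify it, couple $\xi\sim\mu$ and $\xi'\sim\mu'$ optimally, and take $\xi_0\sim\mu_0$. Then apply the chain rule to the pairs $(\xi',\xi+\sqrt\tau Z)$ and $(\xi_0,\xi_0+\sqrt\tau Z)$.

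Take $\mu,\mu',\mu_0$ to be $\mathcal L(Y\mid T')$, $\mathcal L(Y'\mid T')$ and $\mathcal L(Y)$, each convolved with $N_{\sigma_j^2-\sigma^2}$. Take $\tau=\sigma_{j+1}^2-\sigma_j^2=1/(2sR)$. Averaging over $T'$ and using (9) gives

$$I(T;g+\sigma_{j+1}Z')\le I(T';g+\sigma_jZ')+I_0/(4R).$$

Since $I(T';g)\le I_0$, this proves (7).

*Iteration.* If $\Gamma_{j+1}(\pi)\le\Gamma_j(\pi)/2$, reveal nothing. Otherwise reveal $T'$, so that (5), (6) and (7) give

$$\mathbb E\Gamma_{j+1}(\pi_{T'})\le\Gamma_j(\pi)-\Gamma_{j+1}(\pi)\le\Gamma_j(\pi)/2.$$

Do this for $j=0,\dots,R-2$, each time with the current posterior and a fresh observation. Let $U$ collect what was revealed. All the observations can be generated from $Y_{8sR^3}$, which proves (i). Moreover, $\mathbb E\Gamma_{R-1}(\pi_U)\le2^{1-R}K_2s$.

Given $U$, let $U^*$ attain $\Gamma_R(\pi_U)$. Since $\Gamma_R\ge0$, inequality (5) gives (ii). By (6), $\Gamma_R(\pi_{U,U^*})=0$. Under this posterior, therefore, $I(T;Y_s)\le I(T;g)/2$ for every $T$.

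Take $\Pr(T=\pm1\mid g)=(1\pm t\,a(g))/2$ and let $t\to0$. We obtain $\operatorname{Var}\mathbb E[a\mid Y_s]\le\frac12\operatorname{Var}a$ for every function $a$. The squared maximal correlation of $g$ and $Y_s$ is thus at most $1/2$, which is (4). ∎

### C. Moment matching

Moment matching is usually applied to independent coordinates [20]. We show that a Poincaré inequality can replace independence.

**Lemma 5.** *Let $h,h'$ be random vectors whose moments agree up to order $2k$, where $k\ge1$. Suppose that $h+Z/\sqrt s$ and $h'+Z/\sqrt s$ have Poincaré constants at most $4/s$. If $s\ge32(k+1)m$, then*

$$\mathrm{TV}\big(h+Z/\sqrt m,\ h'+Z/\sqrt m\big)^2\le m\,3^{-k}\,\mathbb E\|h\|^2.$$

*Proof:* Fix $0<t\le m$. Let $X=h+Z/\sqrt s$ and $Y=X+\sigma Z'$, where $\sigma^2=1/t-1/s\ge1/(2m)$. Let $u(Y)$ be square-integrable and orthogonal to all polynomials in $Y$ of degree at most $k$. Put

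$$F(x)=\mathbb E\,u(x+\sigma Z'),\qquad a_l=\frac{\sigma^{2l}}{l!}\,\mathbb E\|\nabla^lF(X)\|^2.$$

By (3), $\sum_la_l=\mathbb Eu^2$.

For $j\le k$, choose a polynomial $p$ of degree at most $j$ with $\mathbb E\nabla^lp(X)=\mathbb E\nabla^lF(X)$ for all $l\le j$. These equations form a triangular system. Repeated use of the Poincaré inequality gives, for $l\le j$,

$$\frac{\sigma^{2l}}{l!}\mathbb E\|\nabla^l(F-p)\|^2\le\Big(\frac{4(j+1)}{s\sigma^2}\Big)^{j+1-l}a_{j+1}\le4^{-(j+1-l)}a_{j+1}.$$

The orthogonality of $u$, with the polarized form of (3), gives

$$\sum_{l\le j}\frac{\sigma^{2l}}{l!}\mathbb E\langle\nabla^lF,\nabla^lp\rangle=0.$$

Summing the previous bound over $l\le j$ therefore yields $a_0+\dots+a_j\le a_{j+1}/3$. As this holds for every $j\le k$, we have $a_0\le3^{-k-1}\mathbb Eu^2$.

Let $\mu_t=\mathbb E[h\mid Y]$, and let $b_t$ be its projection onto polynomials in $Y$ of degree at most $k$. Take $u$ to be the $i$th coordinate of $\mu_t-b_t$. Then $\mathbb Eu^2=\mathbb E[uh_i]=\mathbb E[F(X)h_i]$, and Cauchy-Schwarz gives

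$$\mathbb E\|\mu_t-b_t\|^2\le3^{-k-1}\mathbb E\|h\|^2.\tag{10}$$

The polynomial $b_t$ depends only on moments of order at most $2k$. It is thus the same for $h$ and $h'$.

Now observe $\xi_t=th+B_t$ on $[0,m]$, where $B$ is Brownian motion, and evaluate $\mu_t,b_t$ at $\xi_t/t$. By the innovations formula [21], the density of $\xi$ with respect to Wiener measure is

$$L=\exp\Big(\int\langle\mu_t,d\xi_t\rangle-\frac12\int\|\mu_t\|^2dt\Big).$$

Define $M$ in the same way using $b_t$. As the terminal value of a nonnegative local martingale, $M$ has Wiener integral at most one. Under the law of $\xi$,

$$\eta:=\mathbb E\log(L/M)=\frac12\int_0^m\mathbb E\|\mu_t-b_t\|^2dt.$$

Jensen's inequality gives $\int\sqrt{LM}\ge e^{-\eta/2}$, so $\int(\sqrt L-\sqrt M)^2\le\eta$. The same argument applies to $h'$, with the same $M$. The triangle inequality for Hellinger distance and (10) finish the proof. ∎

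**Lemma 6.** *For $j\ge2$ and $0<\beta\le1$, there are nonnegative vectors $(c_i),(c_i')\in\mathbb R^j$, each with sum at most $\beta$, such that*

$$\sum_ic_i^2-\sum_ic_i'^2=\frac{\beta^2}{4j^6},\qquad\sum_ic_i^l=\sum_ic_i'^l\quad(3\le l\le j).$$

*Proof:* Let $T(z)$ be the Chebyshev polynomial of degree $j$ on $[0,2]$, and let $\eta=1/(2j^4)$. Let $p$ be the polynomial part of the Laurent series $T(z)e^{-\eta/z^2}$.

On polynomials of degree at most $j$, Markov's inequality shows that the map $q\mapsto(q(z)-q(0))/z$ increases the supremum norm on $[0,2]$ by a factor at most $j^2$. Hence $\|p-T\|_\infty\le e^{\eta j^4}-1<1$. So $p$ alternates in sign at the extrema of $T$, and has $j$ roots $z_i$ in $(0,2)$.

Let $z_i'$ be the roots of $T$. As $z\to\infty$,

$$-\sum_{l\ge1}\frac{\sum_i(z_i^l-z_i'^l)}{l\,z^l}=\log\frac{p(z)}{T(z)}=-\frac\eta{z^2}+O(z^{-j-1}).$$

Compare coefficients, and multiply both sets of roots by $\beta/(2j)$. ∎

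### D. The optimal rate for a convex class

Set $k=\lceil\log_2n\rceil$, $m=5000n/K_1$ and $s=mk^3$.

**Proposition 7.** *Let $n\ge C$, and suppose that some $\hat D$ satisfies (2) with $1/8$ in place of $0.1$. Let $\nu$ be an $s$-diffuse prior on $\mathcal G$, with covariance $\Sigma$. If $0\preceq\Sigma_0\preceq\Sigma$ and $\|\Sigma_0\|_{HS}\le1/n$, then*

$$\operatorname{tr}\Sigma_0\le Ck^6(\epsilon+n^{-2}).$$

*Proof:* Choose $0<\rho\le K_1/8$ so that $f$ extends holomorphically, with a uniform bound, to the discs of radius $4\rho$ centered in $[K_1,K_2]$. Apply Lemma 6 with $j=2k$ and $\beta=\rho/(2K_2)$. Write $\delta=\beta^2/(4j^6)$.

Let $g_1,\dots,g_j$ be independent draws from $\nu$, and let $\bar g$ be the mean of $\nu$. Independently, take $G\sim N(0,\delta(\Sigma-\Sigma_0))$ and $G_0\sim N(0,\delta\Sigma_0)$. Define

$$g_A=\bar g+\sum_ic_i(g_i-\bar g),\qquad g_B=\bar g+\sum_ic_i'(g_i-\bar g)+G.$$

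Convexity gives $g_A\in\mathcal G$. Cumulants add over independent summands, so $g_A$ and $g_B+G_0$ have the same moments up to order $2k$.

The function $g_B$ need not lie in $\mathcal U$. Obtain $\tilde g_B\in\mathcal U$ by clipping $G$ at $\pm\rho/2$ and subtracting its resulting $\mathbb Q$-mean. Since $\int G\,d\mathbb Q=0$ and $\operatorname{Var}G(x)\le\delta K_2^2$,

$$\mathbb E\|g_B-\tilde g_B\|^2\le Ce^{-ck^6}.\tag{11}$$

*Step 1: the mean divergences differ.* Extend $f$ from $[K_1/2,2K_2]$ to a $C^2$ function $\tilde f$ on $\mathbb R$ with $c\le\tilde f''\le C$. Fix $x$. For every real $z$, Cauchy's estimates show that $\tilde f(\bar g(x)+z)$ differs from its Taylor polynomial of degree $2k$ by at most $C|z/(2\rho)|^{2k}$.

Both $g_A(x)-\bar g(x)$ and $(g_B+G_0)(x)-\bar g(x)$ have $L_{2k}$ norm at most $\rho$. Matching of moments, followed by strong convexity, gives

$$\begin{aligned}\mathbb Ef(g_A(x))&\ge\mathbb E\tilde f\big(g_B(x)+G_0(x)\big)-C4^{-k}\\&\ge\mathbb E\tilde f(g_B(x))+c\,\mathbb EG_0(x)^2-C4^{-k}.\end{aligned}$$

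Integrate over $x$ and use (11) to obtain

$$\mathbb ED_f(g_A)-\mathbb ED_f(\tilde g_B)\ge c\delta\operatorname{tr}\Sigma_0-Cn^{-2}.\tag{12}$$

*Step 2: the data laws are close.* Poincaré constants are subadditive over independent sums, and $\Sigma\preceq(2/s)I$. Distribute the noise $Z/\sqrt s$ among the summands, which is possible since $\sum c_i^2$ and $\sum c_i'^2$ are at most one. It follows that each of $g_A$, $g_B$ and $g_B+G_0$, after this noise is added, has Poincaré constant at most $4/s$.

Lemma 5 compares $g_A$ with $g_B+G_0$. Pinsker's inequality for Gaussians compares the latter with $g_B$. For large $n$, we get

$$\mathrm{TV}\big(g_A+Z/\sqrt m,\ g_B+Z/\sqrt m\big)\le\sqrt{K_2m3^{-k}}+m\delta\|\Sigma_0\|_{HS}\le0.01.\tag{13}$$

*Step 3: the estimator forces the mean divergences together.* Let $\tau$ be a median of $\hat D$ when the sample comes from the random density $g_A$. Define

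$$F_+(g)=\Pr\nolimits_g(\hat D\ge\tau),\qquad F_-(g)=\Pr\nolimits_g(\hat D\le\tau).$$

Apply Lemma 2(i) to the two indicators, and clip the results to $[0,1]$. This gives statistics of $Y_m$ whose mean functions $\tilde F_\pm$ are within $0.01$ of $F_\pm$ on $\mathcal U$.

Averaging over part of the noise, we can write $\tilde F_\pm(g)=\mathbb E\Psi_\pm(g+Z/\sqrt s)$. Here $\Psi_\pm$ takes values in $[0,1]$ and is $\sqrt{2m}$-Lipschitz.

Under a law with Poincaré constant $C_P$, an $L$-Lipschitz function deviates from its mean by $t$ with probability at most $C\exp(-ct/(L\sqrt{C_P}))$ [22]. Therefore $\tilde F_\pm(g_A)$ and $\tilde F_\pm(g_B)$ are within $0.02$ of their means, except with probability $C\exp(-ck^{3/2})$.

Since $\mathbb EF_\pm(g_A)\ge1/2$, the bounds (11) and (13) imply that

$$F_-(g_A)>0.4,\qquad F_+(\tilde g_B)>0.4,$$

except with probability $Cn^{-2}$. By (2), the first inequality forces $D_f(g_A)\le\tau+\epsilon$, and the second forces $D_f(\tilde g_B)\ge\tau$. As $D_f$ is bounded on $\mathcal U$, the left side of (12) is at most $\epsilon+Cn^{-2}$. ∎

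We now return to an arbitrary sample space.

**Theorem 8.** *Under conditions (i) and (ii), for all $n\ge2$ and $N\ge Cn(\log n)^6$,*

$$\Delta_N(\mathcal G)\le C(\log n)^6\big(\mathcal E_n(f,\mathcal G)+1/n\big),\qquad\mathcal E_{2n}(\chi^2,\mathcal G)\le C\big(\Delta_n(\mathcal G)+n^{-1/2}\big).$$

*In particular, suppose that $\mathcal G$ has more than one element and $\Delta_n(\mathcal G)=n^{-\gamma+o(1)}$. Then $\mathcal E_n(\chi^2,\mathcal G)=n^{-\min(\gamma,1/2)+o(1)}$, and no other $f$ has a larger exponent.*

*Proof:* The second inequality is Lemma 1. For the first, let $\hat D$ have shortfall $\epsilon$.

By total boundedness, there is a finite partition whose cell averages satisfy $\|g-g^\circ\|\le1/(50n)$ for all $g\in\mathcal G$. The class $\mathcal G^\circ$ of these averages is convex, and $\Delta_N(\mathcal G)\le\Delta_N(\mathcal G^\circ)+n^{-2}$. Sampling from $\mathbb Q$ within cells turns $\hat D$ into a lower confidence bound for $\mathcal G^\circ$. Its shortfall is $\epsilon+C/n$, and its error probabilities are at most $1/8$. We may therefore work on a finite space.

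Let $a=C(\log n)^6(\epsilon+1/n)\ge1/n$ bound the trace in Proposition 7. Put $\lambda=1/(2n^2a)$, so that $\lambda\le a$. Let $\nu$ be $s$-diffuse, with covariance $\Sigma$. Write $\Sigma\wedge\lambda$ for $\Sigma$ with its eigenvalues capped at $\lambda$.

We claim that $\operatorname{tr}(\Sigma\wedge\lambda)<2a$. Otherwise we could scale $\Sigma\wedge\lambda$ down to an operator $\Sigma_0$ of trace $2a$. This operator would satisfy $\|\Sigma_0\|_{HS}^2\le2a\lambda=n^{-2}$, contradicting Proposition 7. Allowing one more dimension for the mean of $\nu$, we obtain $\Lambda(\nu)\le3a$.

Now apply Lemma 4 to any finitely supported prior, with $R=\lceil10\log_2n\rceil$. Concavity and Pinsker's inequality give

$$\mathbb E\Lambda(\pi_{Y_{8sR^3}})\le\mathbb E\Lambda(\pi_U)\le\mathbb E\Lambda(\pi_{U,U^*})+K_2\sqrt{I(U^*;g\mid U)}\le4a$$

for large $n$. Since $sR^3\le Cn(\log n)^6$, Lemma 3 yields $\Delta_N\le Ca$. Small $n$ are covered by enlarging $C$.

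Finally, $D_f$ is strictly convex along any segment in $\mathcal G$, so it has nonzero derivative at some interior point. Two hypotheses at distance of order $n^{-1/2}$ near that point give $\mathcal E_n\ge c(\mathcal G,f)\,n^{-1/2}$. This proves the last assertion. ∎

**Remarks:** Theorem 8 turns every good lower confidence bound into an estimator of the likelihood ratio. Learn $\hat V$ from $l\le n$ observations, and estimate $\Pi_{\hat V}g$ by empirical coefficients from $n$ more. The squared error is $O_{\mathbb P}(\Delta_l+l^2\Delta_l^2/n)$.

Taking $l\asymp n^{2/3}$ shows that, for any convex class, $\mathcal E_n=\tilde O(n^{-1/2})$ forces $g$ to be estimable at rate $\tilde O(n^{-1/6})$ in $L_2$ and Hellinger distance. The example below shows that the exponent $1/6$ cannot be improved.

### E. Root-n rates for the KL divergence

We next impose conditions on the ratio alone, uniformly in $\mathbb Q$. Let $\mathcal C$ be a convex cone of positive functions satisfying $\sup u\le K\inf u$. Define

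$$\mathcal G_{\mathbb Q}=\Big\{u\in\mathcal C:\int u\,d\mathbb Q=1\Big\}.$$

Assume that each $\mathcal G_{\mathbb Q}$ is totally bounded. Condition (i) then holds with $K_1=1/K$ and $K_2=K$.

**Theorem 9.** *For every $f$ satisfying (ii), and in particular for the KL divergence,*

$$\sup_{\mathbb Q}\mathcal E_n(f,\mathcal G_{\mathbb Q})=\tilde O(n^{-1/2})\quad\Longleftrightarrow\quad\sup_{\mathbb Q}\Delta_n(\mathcal G_{\mathbb Q})=\tilde O(n^{-1/2}).$$

*Proof:* Theorem 8 gives the forward implication. For the converse, suppose that $\sup_{\mathbb Q}\Delta_l\le L/\sqrt l$ for all $l\le n$, where $1\le L=\tilde O(1)$. By total boundedness, we may use nearly optimal rules that have finitely many possible outputs.

*Step 1: a bounded smoothing kernel.* Let $J=\lceil\log_2n\rceil$, $M=CL^2n$ and $S_1=\mathcal X$. At stage $j\le J$, write $q_j=\mathbb Q(S_j)$ and take $n$ fresh observations.

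If $q_j\ge n^{-1/2}$, at least $l=\lceil nq_j/(2K)\rceil$ of them fall in $S_j$, except with probability $Ce^{-c\sqrt n}$. Their ratio with respect to $\mathbb Q(\cdot\mid S_j)$ belongs to the cone $\mathcal C$. Apply a nearly optimal rule to $l$ of them, obtaining a space $V_j$ of functions supported in $S_j$. In the remaining cases, set $V_j=\{0\}$. For $g\in\mathcal G_{\mathbb Q}$, conditionally on the earlier stages,

$$\mathbb E\operatorname{dist}^2(g1_{S_j},V_j)\le CL/\sqrt n,\qquad\mathbb E\sqrt{\dim V_j}\le CL\sqrt{nq_j}.$$

Let $S_{j+1}=\{x\in S_j:\Pi_{V_j}(x,x)>M\}$. Then

$$q_{j+1}\le\min(q_j,\dim V_j/M)\le\sqrt{q_j\dim V_j/M}.$$

If the constant in $M$ is large, this gives $\mathbb Eq_{j+1}\le\mathbb Eq_j/2$.

Define $A=\sum_{j\le J}1_{S_j\setminus S_{j+1}}\Pi_{V_j}$, and write $Ag(x)=\int a_x\,d\mathbb P$. We always have $\|a_x\|^2\le M$ and $\|A\|_{op}^2\le J$. For $g\in\mathcal G_{\mathbb Q}$, we also have

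$$\mathbb E\|g-Ag\|^2\le CJL/\sqrt n.\tag{14}$$

*Step 2: a variational bound.* Choose a periodic function $\psi:\mathbb R\to[K_1/2,2K_2]$, of Gevrey class 2, that equals the identity on $[K_1,K_2]$. Put $v=\psi(Ag)$ and

$$B(g)=\int f'(v)\,d\mathbb P+\int\big(f(v)-vf'(v)\big)\,d\mathbb Q.$$

This is the variational bound of [1], so $B(g)\le D_f(g)$ on $\mathcal U$. On $\mathcal G_{\mathbb Q}$, the gap is at most $C\|g-v\|^2\le C\|g-Ag\|^2$.

Both integrands are periodic Gevrey functions of $Ag$, with Fourier coefficients $O(e^{-c\sqrt{|\omega|}})$. Dropping the frequencies above $\Omega=C(\log n)^2$ costs at most $1/n$. It remains to estimate $\int e^{i\omega Ag}w\,d\mathbb Q$ for $|\omega|\le\Omega$ and $w\in\{1,g\}$.

*Step 3: unbiased estimation.* Condition on $A$, and let $g\in\mathcal U$. Take a fresh Poisson sample $(X_l)$ of mean size $N=2K\Omega^2M$. Set

$$\zeta(x)=\prod_l\big(1+i\omega\,a_x(X_l)/N\big),\qquad\kappa(x,y)=\int a_xa_y\,d\mathbb P.$$

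The Poisson product formula gives $\mathbb E\zeta(x)=e^{i\omega Ag(x)}$ and

$$\operatorname{Cov}(\zeta(x),\zeta(y))=e^{i\omega(Ag(x)-Ag(y))}\big(e^{\omega^2\kappa(x,y)/N}-1\big).$$

Here $|\omega^2\kappa/N|\le1$. The positive semidefinite kernel $\kappa$ has operator norm at most $CJ$ and trace at most $CM$. Using $|e^z-1-z|\le z^2$ for $|z|\le1$, we obtain

$$\operatorname{Var}\int\zeta w\,d\mathbb Q\le C\Big(\frac{\Omega^2J}{N}+\frac{\Omega^4JM}{N^2}\Big)\le\frac{CJ}n.$$

For $w=g$, replace the integral by an average over $n$ further observations. This adds variance at most $e/n$, since $\mathbb E|\zeta(x)|^2\le e$.

The Fourier coefficients are absolutely summable. We have therefore estimated $B(g)$ with root mean squared error $C\sqrt{J/n}$, uniformly on $\mathcal U$. Subtract a large multiple of this amount, and cap the Poisson sample at $2N$. By (14), the result has shortfall $\tilde O(n^{-1/2})$, and it uses $\tilde O(n)$ observations. ∎

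**Example:** (Mixtures of ridge functions) Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and fix $p\le d$ and $K>1$. Let $\mathcal C$ be the convex cone generated by the functions $u(Wx)$. Here $W\in\mathbb R^{p\times d}$ has operator norm at most one, and $u>0$ satisfies $\|u\|_{C^\alpha}\le K\inf u$ on $[-1,1]^p$. Constants may now depend on $d,p,\alpha$. We claim that *the conditions of Theorem 9 hold if and only if $\alpha\ge p/4$.*

For necessity, take $\mathbb Q$ uniform on a $p$-dimensional cube. The class then contains a Hölder ball, on which ratio estimation has rate $n^{-\alpha/(2\alpha+p)}$ [23]. The preceding remarks give $\alpha/(2\alpha+p)\ge1/6$, that is, $\alpha\ge p/4$.

For sufficiency, choose $J$ with $2^{Jp}\asymp n$, and round $W$ to a net of size $n^C$. Expand $u$ in dyadic piecewise polynomials up to level $J$. The increment at level $j$ has supremum norm $O(2^{-jp/4})$, and lies in a space of dimension $O(2^{jp})$.

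Following Maurey's argument [24], approximate the mixture at level $j$ by $m_j=\lceil2^{(J-j)p/2}\rceil$ randomly sampled components. Each level contributes squared error $O(n^{-1/2})$. Thus every $g$ is within squared distance $\tilde O(n^{-1/2})$ of a space $V=V_0+\dots+V_J$. Here $V_j$ belongs to a fixed list of at most $n^{Cm_j}$ spaces, and has dimension at most $r_j=Cm_j2^{jp}$. Note that $r_jm_j\le Cn$ and $\dim V\le Cn$.

These properties survive averaging over a finite partition, so we may use Lemma 3. Choose $\hat V$ among the listed spaces to maximize $\|\Pi_VY_n\|^2-\dim V/n$. Expanding the square gives

$$\operatorname{dist}^2(g,\hat V)\le C\Big(\min_V\operatorname{dist}^2(g,V)+\frac{\zeta_1^2+\zeta_2}{n}\Big),$$

where

$$\zeta_1=\max_V\frac{|\langle g-\Pi_Vg,Z\rangle|}{\operatorname{dist}(g,V)},\qquad\zeta_2=\max_V\big|\|\Pi_VZ\|^2-\dim V\big|.$$

A union bound gives $\mathbb E\zeta_1^2\le C\sqrt n\log n$.

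To bound $\zeta_2$, write $\Pi_V=\sum_j(\Pi_{V_j+\dots+V_J}-\Pi_{V_{j+1}+\dots+V_J})$. The $j$th term is a projection of rank at most $r_j$, with at most $n^{Cm_j}$ possible values. Chi-square tail bounds [9] give

$$\mathbb E\zeta_2\le C\sum_j\big(\sqrt{r_jm_j\log n}+m_j\log n\big)=\tilde O(\sqrt n).$$

Lemma 3 with $\lambda=n^{-3/2}$ now proves the claim.

The features must be learned when $\alpha<d/4$. For $\mathbb Q$ uniform on a $d$-dimensional cube, the class contains $2r$ orthogonal plane-wave perturbations of amplitude $cr^{-\alpha/d}$. Every fixed $r$-dimensional space therefore has approximation error of at least that order.

## IV. Other results

**Ordinary minimax risk:** Lemma 4 also characterizes estimation when no guarantee is required outside the class, and for this convexity is unnecessary. Let $\mathcal X$ be finite, and let $\mathcal G$ be any class of densities with values in $[K_1,K_2]$. Write $\mathcal R_n$ for the minimax mean squared error of estimating $D_f$ on $\mathcal G$. Write $v_s$ for the supremum of $\operatorname{Var}_\nu D_f$ over $s$-diffuse priors $\nu$.

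**Proposition 10.** *For $n\ge2$, $s=2n/K_1$ and $N\ge Cn(\log n)^3$,*

$$\mathcal R_N-Cn^{-2}\le v_s\le4\mathcal R_n.$$

*Proof:* Let an estimator have mean function $F$ and mean squared error at most $r$. Then $|F-D_f|\le\sqrt r$. Lemma 2(i) and (4) give $\operatorname{Var}_\nu F\le r$, so $v_s\le4r$.

Conversely, take $R=\lceil10\log_2n\rceil$ in Lemma 4. By Pinsker's inequality, every finitely supported prior has Bayes risk at most $v_s+Cn^{-2}$ given $Y_{8sR^3}$. Transfer this bound using Lemma 2(ii), and clip the estimator to an interval containing the range of $D_f$. The minimax theorem and truncation of the Poisson sample finish the argument, as in Lemma 3. ∎

**Open problems:** For the KL divergence, Theorem 8 gives a lower bound at all rates, but we have matched it only in the root-n regime of Theorem 9. We have not determined the additional cost of knowing $\mathbb Q$ only through a sample of size $n$. We also do not know which logarithmic factors are necessary, or when optimal features can be found in polynomial time.
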